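# Traps for the Q Method in Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Key words.** Second-order cone programming, the Q method, Jordan frames, global convergence, PSPACE-hardness

**Abstract**

The Q method confines an interior point algorithm to primal-dual pairs that share a Jordan frame. We ask whether this restriction can cut a point off from the optimal set. The answer depends on the order of the eigenvalues. If a problem over any symmetric cone has a complementary solution, then every interior pair with oppositely ordered eigenvalues is joined to a solution by a path of such pairs, along which the gap and the residuals shrink in proportion. Without this ordering there are traps, and recognizing them is PSPACE-hard for second-order cone programs. The neighborhood-based algorithm of Xia and Alizadeh can enter a trap from an oppositely ordered start. For every setting of its step and neighborhood parameters, we give a nondegenerate problem over one three-dimensional cone, and a starting point, from which no admissible step lengths lead to convergence. This holds for the Cayley and normalized frame updates, with sufficiently small tolerances.

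## 1 Introduction

On the central path of a second-order cone program (SOCP), and at every complementary solution, the primal and dual variables have a common Jordan frame. The Q method requires this of every iterate, and applies Newton's method to the eigenvalues and the frame. It is due to Alizadeh, Haeberly and Overton [2] for semidefinite programming. Xia and Alizadeh developed it for SOCP [16] and for symmetric cones [17], using a neighborhood modeled on that of Kojima, Megiddo and Mizuno [8]. Their convergence theorem [16, Theorem A.1] is conditional: the algorithm stops unless the smallest singular value of its Jacobian tends to zero.

In linear programming all pairs share a frame. In SOCP the pairs that do so form a nonconvex set, and one may ask whether the optimum can always be reached from within that set. We give three results on this question.

1. It can be reached from every interior point at which large primal eigenvalues are paired with small dual ones, provided a complementary solution exists. This holds over every symmetric cone (Theorem 3.1).
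2. Other points may be trapped, and Algorithm 1 of [16] can step into a trap. With Cayley or normalized updates, no admissible step lengths take it out. For one setting of the parameters this happens from the starting point used in [16], on an open set of data (Theorem 4.1). For every setting, with small tolerances, it happens for some problem and starting point (Theorem 4.2). So the algorithm is not globally convergent, even on nondegenerate problems.
3. Deciding whether a given point is trapped is PSPACE-hard, when the bounds on infeasibility are part of the input (Theorem 5.1).

The first result extends the weighted paths of linear programming [10]. Weighted paths for semidefinite problems, such as those of [11], do not require a common frame. Permenter's geodesic method [12] keeps a common frame and is polynomial. Its iterates satisfy $z=\mu x^{-1}$, so they are ordered as in the first result. The second result is in the spirit of the example of Wächter and Biegler [15], in which linearized equations defeat every step-length rule on a nonconvex problem. Here the problem is convex. Levin, Kileel and Boumal [9] study spurious minima created by parametrizing a set. Our traps belong to the set of commuting pairs itself, however it is parametrized.

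We fix the setting in §2 and prove the three results in §3, §4 and §5. Two arguments needed in §4 are given in Appendix A.

### Notation

We follow [1] and [16]. Vectors are stacked with ";". The cone $\mathcal Q_{n+1}$ consists of the vectors $(x_0;\bar x)$ with $x_0\ge\|\bar x\|$, and $\mathcal Q$ is a product of $r$ such cones. Block $i$ of $x$ is $x_i=(x_{i0};\bar x_i)$. We omit the block index when $r=1$. The identity element is $e$, the vector of ones is $\mathbf 1$, and all norms are Euclidean.

## 2 Foundations

We consider the pair of problems
$$
\min\{c^\top x: Ax=b,\ x\in\mathcal Q\},\qquad \max\{b^\top y: A^\top y+z=c,\ z\in\mathcal Q\},\tag{1}
$$
where $A$ has full row rank. A *point* is a triple $(x,y,z)$ with $x,z\in\mathcal Q$. Its residuals are $r_p=b-Ax$ and $r_d=c-A^\top y-z$. A *solution* is a point with $r_p=0$, $r_d=0$ and $x^\top z=0$.

### 2.1 Commuting points

A point is *commuting* if every block has the form
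$$
\bar x_i=a_iq_i,\qquad \bar z_i=d_iq_i,\qquad \|q_i\|=1 .
$$
The common Jordan frame is $\frac12(1;\pm q_i)$, and the eigenvalues are
$$
\lambda_{i1},\lambda_{i2}=x_{i0}\pm a_i,\qquad \omega_{i1},\omega_{i2}=z_{i0}\pm d_i .
$$
We call $\lambda^\top\omega=2x^\top z$ the *gap*. Changing the signs of $q_i$, $a_i$ and $d_i$ together only relabels the frame.

**Definition 1** A commuting point is *oppositely ordered* if $a_id_i\le0$ for all $i$, and *strictly* so if $a_id_i<0$ for all $i$.

Relabeling does not affect this property.

### 2.2 The Q method

Fix $0<\gamma_c<1$, $\gamma_p,\gamma_d>0$, and tolerances $\epsilon_p,\epsilon_d$. The neighborhood $\mathcal N$ of [16] consists of the commuting points with $\lambda,\omega>0$ and
$$
\lambda_{ij}\omega_{ij}\ge\gamma_c\frac{\lambda^\top\omega}{2r},\qquad
\|r_p\|\le\max\Big\{\frac{\lambda^\top\omega}{\gamma_p},\epsilon_p\Big\},\qquad
\|r_d\|\le\max\Big\{\frac{\lambda^\top\omega}{\gamma_d},\epsilon_d\Big\}.\tag{2}
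$$
Fix also $0<\sigma_1<\sigma_2<\sigma_3<1$. Put $\mu=\sigma_1\lambda^\top\omega/(2r)$, as in the convergence analysis of [16]. The Newton system is
$$
A\Delta x=r_p,\qquad A^\top\Delta y+\Delta z=r_d,\qquad
\omega_{ij}\Delta\lambda_{ij}+\lambda_{ij}\Delta\omega_{ij}=\mu-\lambda_{ij}\omega_{ij},\tag{3}
$$
where
$$
\Delta\bar x_i=\Delta a_i\,q_i+a_i\Delta q_i,\qquad \Delta\bar z_i=\Delta d_i\,q_i+d_i\Delta q_i,\qquad q_i^\top\Delta q_i=0 .
$$
The system is nonsingular at every strictly oppositely ordered interior point. Indeed, a solution of the homogeneous system satisfies
$$
0=2\Delta x^\top\Delta z=-\sum_{i,j}\frac{\omega_{ij}}{\lambda_{ij}}\Delta\lambda_{ij}^2+2\sum_ia_id_i\|\Delta q_i\|^2 .
$$
Hence $\Delta\lambda$ and $\Delta q$ vanish, and then so do $\Delta\omega$ and $\Delta y$.

A step with lengths $\alpha,\beta,\gamma\in(0,1]$ adds $\alpha\Delta\lambda$ to $\lambda$ and $\beta(\Delta\omega,\Delta y)$ to $(\omega,y)$. It rotates $q_i$ toward $\Delta q_i$ through one of the angles
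$$
2\arctan\big(\gamma\|\Delta q_i\|/2\big),\qquad \arctan\big(\gamma\|\Delta q_i\|\big),\qquad \gamma\|\Delta q_i\| .
$$
These give the *Cayley*, *normalized* and *exponential* updates. The normalized update is the modified Q method of [16]. The first two angles are always less than $\pi$.

Let $\hat\alpha\le1$ be the largest number such that every step with $\alpha=\beta=\gamma\le\hat\alpha$ ends in $\mathcal N$ and multiplies the gap by at most $1-\alpha(1-\sigma_2)$. A step is *admissible* if it ends in $\mathcal N$ and multiplies the gap by at most $1-\hat\alpha(1-\sigma_3)$. Algorithm 1 of [16] may take any admissible step. A *run* is a finite or infinite sequence of admissible steps from a point of $\mathcal N$.

### 2.3 Traps

The following notion does not refer to a search direction or an update.

**Definition 2** A point of $\mathcal N$ is *trapped* if there is no continuous path from it to a solution that has nonincreasing gap and lies in $\mathcal N$ except for its last point.

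## 3 Paths of Oppositely Ordered Points

In this section $\mathcal Q$ may be any product of simple symmetric cones. We use the trace inner product $\langle x,z\rangle$, which is $2x^\top z$ for second-order cones and $\operatorname{Tr}XZ$ for symmetric matrices. Dual feasibility means that $z-c$ is orthogonal to $\ker A$.

Within each block, let $\lambda(x)$ list the eigenvalues of $x$ in nonincreasing order, and let $\omega(z)$ list those of $z$ in nondecreasing order. The pair is *oppositely ordered* if $x=\sum\lambda_j(x)c_j$ and $z=\sum\omega_j(z)c_j$ for one Jordan frame $\{c_j\}$. This agrees with Definition 1.

We use the Fan–Theobald inequality, in the form proved for Jordan algebras in [3]:
$$
\langle x,z\rangle\ge\lambda(x)^\top\omega(z),\quad\text{with equality exactly when $x,z$ are oppositely ordered.}\tag{4}
$$
For second-order cones this is the Cauchy–Schwarz inequality. By (4), the sum of the $k$ largest eigenvalues of a block is a maximum of linear functions, and so is convex.

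**Theorem 3.1** *Suppose that the problem has a solution, and let $(x^0,y^0,z^0)$ be an oppositely ordered interior point. Put $w_j=\lambda_j(x^0)\omega_j(z^0)$. Then a continuous path of oppositely ordered points joins this point to a solution and satisfies*
$$
r_p=t\,r_p^0,\qquad r_d=t\,r_d^0,\qquad \langle x,z\rangle=t\langle x^0,z^0\rangle,\qquad
\min_j\lambda_j(x)\omega_j(z)\ge t\min_jw_j .\tag{5}
$$
*Here $t$ is continuous and nonincreasing along the path, starts at $1$, and vanishes only at the last point. In particular, in an SOCP with a solution, no oppositely ordered point of $\mathcal N$ is trapped.*

The weighted barrier $-\sum w_j\ln\lambda_j(x)$ is not convex in general. We therefore put the weights on an auxiliary vector $\ell$. Let $M$ be the set of pairs $(x,\ell)$ with $\ell>0$ such that, within each block,
$$
\lambda_1(x)+\dots+\lambda_k(x)\le\ell_1+\dots+\ell_k\quad\text{for all }k,\tag{6}
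$$
with equality at the last index. The entries of $\ell$ need not be sorted, and $M$ is convex.

If (6) is an equality at $k$, then subtracting the inequality at $k-1$ gives $\ell_k\le\lambda_k(x)$. Applied at the last index, this shows that $x\in\operatorname{Int}\mathcal Q$ on $M$.

For $0<t\le1$ put $b(t)=b-tr_p^0$ and $c(t)=c-tr_d^0$. Let $S(t)$ be the set of triples with $Ax=b(t)$ and $A^\top y+z=c(t)$ for which some $(x,\ell)$ minimizes over $M$ the function
$$
F(x',\ell')=\langle z,x'\rangle-t\sum_jw_j\ln\ell'_j .
$$

**Lemma 3.1** *Every element of $S(t)$ is an oppositely ordered interior point satisfying (5). Any corresponding $\ell$ satisfies $\operatorname{tr}z=t\sum_jw_j/\ell_j$.*

**Proof:** Membership in $M$ depends on $x$ only through $\lambda(x)$. So $x$ minimizes $\langle z,\cdot\rangle$ among the elements with its eigenvalues, and by (4) the pair is oppositely ordered. This is a commutation principle of the kind studied in [6]. Let $\{c_j\}$ be the common frame.

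The pairs $(1+s)(x,\ell)$ and $(x+se,\ell+s\mathbf 1)$ lie in $M$ for small $|s|$. Differentiating $F$ along them gives $\langle x,z\rangle=t\sum w_j$ and the formula for $\operatorname{tr}z$.

Now fix an index $j$ and work in its block. Let $p$ be the first index with $\lambda_p=\lambda_j$, and let $k$ be the first index $k\ge p$ at which (6) is an equality. For small $s>0$, add $sc_p$ to $x$ and $s$ to $\ell_k$. The eigenvalues remain sorted. The inequalities (6) at $p,\dots,k-1$ were strict, and from $k$ onward both sides increase by $s$. So the new pair is in $M$, and minimality gives $\omega_p\ge tw_k/\ell_k$. Since $\ell_k\le\lambda_k\le\lambda_p$ and $\omega_j\ge\omega_p$,
$$
\lambda_j\omega_j\ge\lambda_p\omega_p\ge tw_k .
$$
This proves the last part of (5) and shows that $z$ is interior. ∎

**Proof of Theorem 3.1:** Let $(x^*,y^*,z^*)$ be a solution. The vectors $x_t=tx^0+(1-t)x^*$ and $z_t=tz^0+(1-t)z^*$ are interior, and they are feasible for the data $b(t),c(t)$.

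*The set $S(t)$ is nonempty and convex.* Consider the convex program
$$
\min\Big\{\langle c(t),x\rangle-t\sum_jw_j\ln\ell_j:\ Ax=b(t),\ (x,\ell)\in M\Big\}.
$$
Replacing $c(t)$ by $z_t$ changes the objective by a constant. Also, $\langle z_t,x\rangle$ is at least a positive multiple of $\operatorname{tr}x=\sum\ell_j$. Hence the level sets are compact and the minimum is attained.

There is a feasible point in the relative interior of $M$. To obtain it, take $(x_t,\lambda(x_t))$ and move a small amount from the last to the first entry of $\ell$ in each block. By [14, Theorems 28.2 and 28.3], multipliers for $Ax=b(t)$ exist, and the saddle points are exactly the pairs formed by a minimizer and a multiplier. These form a product of convex sets, and $S(t)$ is an affine image of that product.

*The starting point is in $S(1)$.* For $(x,\ell)\in M$, inequality (4) and summation by parts in (6) give
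$$
\langle z^0,x\rangle\ge\omega(z^0)^\top\lambda(x)\ge\omega(z^0)^\top\ell .
$$
The function $\omega_j(z^0)\ell_j-w_j\ln\ell_j$ is smallest at $\ell_j=\lambda_j(x^0)$. Therefore $(x^0,\lambda(x^0))$ minimizes $F$ for $z=z^0$ and $t=1$.

*The graph of $S$ is bounded, closed over $(0,1]$, and semialgebraic.* On $S(t)$ we have $\langle x-x_t,z-z_t\rangle=0$. Since $\langle x^*,z^*\rangle=0$,
$$
t\big(\langle x,z^0\rangle+\langle x^0,z\rangle\big)\le\langle x,z_t\rangle+\langle x_t,z\rangle=\langle x,z\rangle+\langle x_t,z_t\rangle=O(t).
$$
This bounds $x$ and $z$, and hence $y$. Lemma 3.1 gives $tw_j/\operatorname{tr}z\le\ell_j\le\operatorname{tr}x$. So minimizers have limit points in $M$ when $t$ has a positive limit, which proves closedness. Finally, minimality of $(x,\ell)$ is equivalent to
$$
\langle z,x'-x\rangle\ge t\sum_j\frac{w_j}{\ell_j}(\ell_j'-\ell_j)\quad\text{for all }(x',\ell')\in M,
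$$
so the graph is semialgebraic by the Tarski–Seidenberg theorem.

A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function of one variable has finitely many discontinuities and has all its one-sided limits [4, Chapters 3 and 6]. Take such a selection from $S(t)$, equal to the starting point at $t=1$. At a discontinuity, its value and its one-sided limits lie in the convex set $S(t)$, and we join them by segments. The limit as $t\to0$ is a solution, and it is oppositely ordered by (4). Lemma 3.1 gives (5), and (5) preserves the inequalities (2). ∎

## 4 A Trap for the Q Method

### 4.1 Minimizing over a chord

Let $\mathcal Q=\mathcal Q_3$. Let $u\in\mathbb R^2$ be a unit vector, and let $v$ be its rotation by $\pi/2$. A *chord problem* is one whose primal, up to a constant in the objective, is
$$
\min\{\kappa\,u^\top\bar x:\ x_0=\rho,\ v^\top\bar x=h,\ x\in\mathcal Q_3\},\qquad \kappa>0,\quad 0<h<\rho .
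$$
Its dual equations reduce to $u^\top\bar z=\kappa$. Both problems are strictly feasible. The solution is unique and strictly complementary, and it has $u^\top\bar x=-\sqrt{\rho^2-h^2}$. Both affine spaces meet the boundary of the cone transversally there, so the solution is primal and dual nondegenerate.

Call a pair $(x,z)$ *positive* if $v^\top\bar x>0$ and $u^\top\bar z>0$. All pairs with small enough residuals are positive. A positive commuting pair satisfies
$$
(u^\top\bar x)(v^\top\bar z)=(v^\top\bar x)(u^\top\bar z)>0 .\tag{7}
$$
Hence $u^\top\bar x$ cannot change sign along a path of such pairs.

We say that a positive commuting pair is on the *wrong side* if $u^\top\bar x>0$. Write $q=u\cos\varphi+v\sin\varphi$. After relabeling, the wrong side is described by
$$
a>0,\qquad d>0,\qquad 0<\varphi<\pi/2 .
$$
Equation (7) rules out a continuous escape. The next lemma rules out a jump.

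**Lemma 4.1** *Suppose that a step starts on the wrong side and rotates the frame by at most $\pi$. If the new pair $(x^+,z^+)$ and the linearized pair $(x+\alpha\Delta x,z+\beta\Delta z)$ are both positive, then the new pair is on the wrong side.*

**Proof:** Write $\Delta q=\Delta\varphi\,(-u\sin\varphi+v\cos\varphi)$, $a^+=a+\alpha\Delta a$ and $d^+=d+\beta\Delta d$. The hypotheses say that
$$
a^+\sin\varphi^+>0,\qquad d^+\cos\varphi^+>0,\tag{8}
$$
$$
a^+\sin\varphi+\alpha a\,\Delta\varphi\cos\varphi>0,\qquad d^+\cos\varphi-\beta d\,\Delta\varphi\sin\varphi>0.\tag{9}
$$
If $\Delta\varphi\ge0$, then (9) gives $d^+>0$, and (8) gives $\cos\varphi^+>0$. Since $0<\varphi^+<3\pi/2$, it follows that $0<\varphi^+<\pi/2$.

If $\Delta\varphi<0$, then (9) gives $a^+>0$, and (8) gives $\sin\varphi^+>0$. Since $-\pi<\varphi^+<\pi/2$, it follows again that $0<\varphi^+<\pi/2$.

In both cases (8) now shows that $a^+$ and $d^+$ are positive. ∎

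The lemma does not use the complementarity rows of (3). It therefore applies equally after a change of centering, or after adding a corrector term to those rows.

### 4.2 Failure from the standard starting point

The experiments of [16] start from
$$
x^0=(2;1;0),\qquad y^0=0,\qquad z^0=(2;-1;0).\tag{10}
$$
This point has $\lambda=(3;1)$ and $\omega=(1;3)$. It is perfectly centered and strictly oppositely ordered.

**Theorem 4.1** *Let*
$$
A=\begin{pmatrix}1&0&0\\0&1&1\end{pmatrix},\qquad b=(1.29;\,0.21),\qquad c=(2;\,-0.365;\,-0.635).
$$
*Take $(\sigma_1,\sigma_2,\sigma_3)=(0.1,\frac16,0.18)$, $(\gamma_c,\gamma_p,\gamma_d)=(0.1,5.5,6)$ and $\epsilon_p,\epsilon_d\le0.01$. Then (10) lies in $\mathcal N$. In every run from (10) with the Cayley or normalized update, the iterates are bounded and the gap stays above $0.3$.*

*The same holds for the exponential update if each step either rotates by at most $\pi$ or has $\alpha=\beta=\gamma\le\hat\alpha$. These conclusions persist for all data $A,b,c$ and all commuting starting points sufficiently close to the given ones.*

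**Proof:** This is a chord problem with
$$
u=(1;-1)/\sqrt2,\qquad v=(1;1)/\sqrt2,\qquad \rho=1.29,\qquad h=0.21/\sqrt2,\qquad \kappa=0.27/\sqrt2>0.19 .
$$
At (10) we have $\varphi=\pi/4$, the gap is $6$, and $\mu=0.3$. Substitution shows that the unique solution of (3) is
$$
\Delta q=0,\qquad\Delta\lambda=(-1.5;\,0.08),\qquad\Delta\omega=(-0.4;\,-2.94),\qquad\Delta y=(1.67;\,-0.635).
$$
After a step of common length $\alpha\in[0,1]$ the eigenvalues are positive, and
$$
\lambda_1\omega_1=3-2.7\alpha+0.6\alpha^2,\qquad\lambda_2\omega_2=3-2.7\alpha-0.2352\alpha^2 .
$$
The gap is $g(\alpha)=6-5.4\alpha+0.3648\alpha^2$. It is at most $6-5\alpha$, as the definition of $\hat\alpha$ requires. The centrality condition holds because
$$
\lambda_2\omega_2-0.05\,g(\alpha)=2.7-2.43\alpha-0.25344\alpha^2\ge0.01656 .
$$
The frame does not move, so the residuals are $1-\alpha$ times
$$
r_p^0=(-0.71;-0.79),\qquad r_d^0=(0;0.635;-0.635).
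$$
Both $\gamma_p\|r_p^0\|$ and $\gamma_d\|r_d^0\|$ are below $5.9$, and $5.9(1-\alpha)<g(\alpha)$. Hence the whole segment lies in $\mathcal N$, and $\hat\alpha=1$.

Every admissible first step therefore reduces the gap to at most $6\sigma_3=1.08$, and later steps do not increase it. Every point of $\mathcal N$ with gap at most $1.08$ satisfies
$$
\|r_p\|\le0.2,\qquad\|r_d\|\le0.18 .\tag{11}
$$
Any pair satisfying (11) is positive, because
$$
x_1+x_2\ge0.21-\|r_p\|,\qquad u^\top\bar z\ge\kappa-\|r_d\| .
$$

The first iterate is positive and still has $\varphi=\pi/4$, so it is on the wrong side. At each later step the linearized pair has residuals $(1-\alpha)r_p$ and $(1-\beta)r_d$, so it also satisfies (11). If the rotation is at most $\pi$, Lemma 4.1 keeps the iterate on the wrong side. If instead $\alpha=\beta=\gamma\le\hat\alpha$, the step follows an arc in $\mathcal N$ with gap at most $1.08$, and (7) gives the same conclusion.

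On the wrong side,
$$
\lambda^\top\omega=2(x_0z_0+ad)\ge2x_0\,u^\top\bar z .\tag{12}
$$
If the gap were at most $0.3$, then (2) would give $x_0>1.23$ and $u^\top\bar z>0.14$. By (12) the gap would exceed $0.34$, a contradiction. Boundedness and persistence are proved in §A.1. ∎

By (7), every iterate after (10) is trapped in the sense of Definition 2. It is suggested in [16] that the opposite ordering can be maintained by swapping the two elements of a frame. Such a swap preserves $ad$, and here every admissible first step has $ad>0$. An algorithm that insisted on the ordering would thus have no admissible first step.

The failure does not depend on these particular parameters.

**Theorem 4.2** *Let $0<\sigma_1<\sigma_2<\sigma_3<1$, $0<\gamma_c<1$ and $\gamma_p,\gamma_d>0$ be arbitrary. There are a chord problem, a strictly oppositely ordered starting point in $\mathcal N$, and a number $\epsilon>0$ with the following property. If $\epsilon_p,\epsilon_d\le\epsilon$, then the gap is at least $\epsilon$ throughout every run with the Cayley or normalized update. The same holds for the exponential update under the restriction in Theorem 4.1.*

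The proof is in §A.2.

## 5 The Complexity of Recognizing Traps

In a chord problem a single sign separates the trap from the solution. With many blocks, such signs can be made to control one another.

**Theorem 5.1** *Fix a rational $\gamma_c\in(0,1)$. Given a rational SOCP, rational $\gamma_p,\gamma_d,\epsilon_p,\epsilon_d$, and a rational strictly feasible point $P\in\mathcal N$, it is PSPACE-hard to decide whether $P$ is trapped. It is also PSPACE-hard to decide whether any path of feasible commuting points joins $P$ to a solution.*

The idea of encoding a computation in a path-connectivity problem goes back to Reif [13]. Our intermediate problem is a variant of the constraint logic of Hearn and Demaine [7].

### 5.1 Switch systems

A *switch system* has switches $1,\dots,N$, each with value $\pm1$. A *literal* asserts that a given switch has a given value. Each switch $k$ has a list of *conditions*. A condition is a set of at most two literals, and it holds if one of them is true. No switch occurs twice among the conditions of $k$, and $k$ itself does not occur in them.

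A *move* reverses one switch whose conditions all hold. Every move can be undone by another move.

**Lemma 5.1** *It is PSPACE-hard to decide whether a given state of a switch system can be moved to the state $\mathbf 1$.*

**Proof:** Take a 3-CNF formula and two satisfying assignments. It is PSPACE-complete to decide whether one can be changed into the other, one variable at a time, through satisfying assignments [5]. We may assume that no clause mentions a variable twice.

Introduce a switch for each variable, and a *witness* switch for each occurrence of a literal in a clause. A variable may be reversed when all witnesses of its occurrences are off. A witness may be reversed when its literal is true and another witness of its clause is on. These rules have the required form. Represent a satisfying assignment by turning on exactly the witnesses of its true literals.

Moves preserve two properties: every clause has a witness that is on, and every witness that is on has a true literal. So moves pass only through satisfying assignments. Conversely, a change of one variable between satisfying assignments can be simulated. We turn off the witnesses of that variable, reverse it, and turn on the witnesses of its newly true literal.

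Finally, rename the values of each switch so that the target state is $\mathbf 1$. ∎

### 5.2 The associated cone program

For $\tau=(\tau_0;\dots;\tau_N)$ define the linear coordinates
$$
\theta=\tau_0+\dots+\tau_N,\qquad\xi_k=\theta+3\tau_k\quad(k=1,\dots,N).
$$
The sign of $\xi_k$ will represent switch $k$. If the literal $l$ asserts that switch $k$ has value $\pm1$, put $l(\xi)=\pm\xi_k$.

Let $J$ consist of a symbol $*$ and all pairs $(k,D)$ in which $D$ is a condition of $k$. Define linear forms in $\tau$ by
$$
h_*=\theta,\qquad f_*=0,\qquad h_{(k,D)}=\xi_k,\qquad f_{(k,D)}=\theta-\sum_{l\in D}l(\xi).
$$
We can write $h_j=\sum_ig_{ij}^2\tau_i$ and $f_j=\sum_if_{ij}\tau_i$, where $g_{ij}\in\{1,2\}$, $g_{0j}=1$ and $|f_{ij}|\le6$. Set
$$
B=26(|J|+1),\qquad R=\frac{2B}{1-\gamma_c},\qquad G=(N+1)R^2 .
$$
The cone program has variables $\eta\in\mathbb R^J$ and blocks $i=0,\dots,N$:
$$
\min\ -\eta_*\quad\text{s.t.}\quad x_i(\eta)=\Big(R;\ 1;\ \big(g_{ij}\eta_j-f_{ij}/g_{ij}\big)_{j\in J}\Big)\in\mathcal Q_{|J|+2}.\tag{13}
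$$
To put it in the form (1), set $\eta_j=x_{0j}+f_{0j}$ and write one equation for each remaining entry of $x$. Dual feasibility then says that $\sum_ig_{ij}z_{ij}$ equals $-1$ for $j=*$ and $0$ for the other $j\in J$.

Since $\bar x_i\ne0$, a feasible point is commuting exactly when $\bar z_i=-\tau_i\bar x_i$ for some $\tau$. The dual equations become
$$
\theta\eta_*=1,\qquad\xi_k\,\eta_{(k,D)}=f_{(k,D)} .\tag{14}
$$
Thus $\xi_k$ can vanish only where all the forms $f_{(k,D)}$ vanish. The entries $z_{i0}$ are restricted only by the cone.

Suppose that (14) holds with $\theta=1$, $|\xi_k|\le2$ and $|\eta_j|\le10$. Then $|\tau_i|\le N+1$ and $a_i=\|\bar x_i\|\le B$. We complete the point by setting
$$
z_{i0}=(G+\tau_ia_i^2)/R .\tag{15}
$$
The two complementarity products in block $i$ are then
$$
(R\pm a_i)(z_{i0}\mp\tau_ia_i)=G\pm\frac{a_i}{R}\big(G-\tau_i(R^2-a_i^2)\big).
$$
They differ from $G$ by at most $2GB/R=(1-\gamma_c)G$. So the point is strictly feasible, lies in $\mathcal N$, and has gap $2(N+1)G$.

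For a state $s\in\{\pm1\}^N$, let $P_s$ be the point obtained in this way from $\theta=1$ and $\xi=s$. We take $P=P_s$ for the given initial state.

### 5.3 Correctness of the reduction

**Lemma 5.2** *If $s$ can be moved to $\mathbf 1$, then a path of feasible commuting points joins $P_s$ to a solution, has nonincreasing gap, and lies in $\mathcal N$ except for its last point.*

**Proof:** We simulate a move of switch $k$, keeping $\theta=1$ and using (15).

First we change magnitudes, but not signs, until $\sum_{l\in D}l(\xi)=1$ for each condition $D$ of $k$:

- A single true literal keeps magnitude $1$.
- Two true literals both receive magnitude $\frac12$.
- A true literal and a false literal receive magnitudes $2$ and $1$, respectively.

The conditions involve different switches, so these changes do not conflict. Throughout, $|f_j|\le5$ and all $\xi$-coordinates have magnitude at least $\frac12$. Hence (14) determines $\eta$ continuously, with $|\eta_j|\le10$.

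Now $f_{(k,D)}=\eta_{(k,D)}=0$ for all $D$, and these forms do not involve $\xi_k$. We move $\xi_k$ from $s_k$ to $-s_k$, keeping these entries of $\eta$ at zero. The other entries are still determined by (14) and bounded by $10$. Then we restore the magnitudes.

Repeating this leads to $P_{\mathbf 1}$ at constant gap. There $\tau=(1;0;\dots;0)$, so the point is oppositely ordered. Strict feasibility guarantees a solution, and Theorem 3.1 supplies the rest of the path. ∎

For the converse, put $\gamma_p=\gamma_d=2(N+1)G/\delta$ and $\epsilon_p=\epsilon_d=\delta$, where $0<\delta\le\frac12$.

**Lemma 5.3** *One can choose $\delta$, with $1/\delta$ polynomial in $N$ and $|J|$, so that the following holds. If $P_s$ is not trapped, or if some path of feasible commuting points joins it to a solution, then $s$ can be moved to $\mathbf 1$.*

**Proof:** Along either kind of path both residuals have norm at most $\delta$. So $x_{i1}\ge\frac12$, and $\bar z_i=-\tau_i\bar x_i$ defines $\tau$ continuously. We claim that at every point of the path
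$$
\theta\ne0,\qquad\text{and}\qquad|f_{(k,D)}|<|\theta|\ \text{ whenever }\xi_k=0 .\tag{16}
$$
At feasible points this follows from (14).

At any other point the gap is at most $2(N+1)G$. Each entry of $x$ is within $\delta$ of the corresponding entry of $x(\eta)$, where $\eta_j=x_{0j}+f_{0j}$. Put $\hat x=x-x(\eta)+x(0)$. Then $\hat x-x\in\ker A$, and every eigenvalue of $\hat x$ is at least $R-B-\delta(|J|+2)\ge1$. Therefore
$$
\sum_iz_{i0}\le\hat x^\top z=x^\top z+(\hat x-x)^\top(c-r_d).
$$
Since $x\in\mathcal Q$ and $x_{i0}\le R+1$, the right side is polynomially bounded, independently of $\delta$. The same is then true of $|\tau_i|\le2z_{i0}$.

Consequently the equations (14) hold with errors at most $\delta$ times a fixed polynomial. Choose $\delta$ to make the errors smaller than $1/(2R+2)$. As $|\eta_*|\le R+1$, the first equation gives $|\theta|\ge1/(2R+2)$. The others then give (16).

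It follows that $\theta>0$ along the path. Moreover, whenever $\xi_k=0$, every condition of $k$ contains a literal with $l(\xi)>0$.

Call a state $s'$ *compatible* with a point if $s'_k\xi_k\ge0$ for all $k$. In a compatible state, any switch with $\xi_k=0$ may be reversed. So the states compatible with one point are connected by moves. A state compatible with a sufficiently nearby point is also compatible with the point itself. Hence the class of the compatible states under moves is constant along the path.

At a solution, $x_i^\top z_i=0$ gives $\tau_i\ge0$, and so $\xi_k\ge\theta>0$. The only compatible state there is $\mathbf 1$. ∎

The program (13), the parameters and the point $P$ are rational and can be constructed in polynomial time. Theorem 5.1 follows from Lemmas 5.1–5.3.

## 6 Conclusions

Requiring a common Jordan frame can separate an interior point from the optimal set of a convex problem, and deciding when it does so is PSPACE-hard. When a solution exists, requiring the opposite ordering as well removes this obstruction over every symmetric cone. The Newton steps of the Q method do not preserve that ordering.

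Two questions remain. The experiments of [16] use a fraction-to-the-boundary rule, which does not enforce (2). Our counterexamples do not cover that rule, and we do not know whether it can fail on an open set of data. Also, Theorem 3.1 is an existence result. It would be useful to follow its paths efficiently with updates of eigenvalues and frames, including where eigenvalues coincide.

## A Appendix: Failure under Perturbation and for Arbitrary Parameters

### A.1 Boundedness and persistence in Theorem 4.1

Perturb the data and the commuting starting point. Below, $o(1)$ denotes a quantity that tends to zero with the perturbation, uniformly over all runs.

System (3) is nonsingular at (10), so the first direction varies continuously. The inequalities used to show $\hat\alpha=1$ are strict on $[0,1]$, once the decrease condition is divided by $\alpha$. Thus $\hat\alpha=1$ still holds, and the first rotation is $o(1)$. All later iterates have gap at most $1.09$. Every point of $\mathcal N$ with such a gap satisfies $\|r_p\|\le0.2$ and $\|r_d\|\le0.185$.

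These points are uniformly bounded. For $x$, this follows from the first primal equation and $\|x\|\le\sqrt2\,x_0$. For $z$, let $\hat x$ be the least-norm solution of $A\hat x=p$, where $p=b-r_p$. Then
$$
\hat x=(p_1;\,p_2/2;\,p_2/2)+o(1),
$$
and both of its eigenvalues exceed $\frac12$. Hence
$$
z_0/2\le\hat x^\top z=x^\top z+(\hat x-x)^\top(c-r_d),
$$
which bounds $z$, and then $y$.

The kernel of the perturbed $A$ is spanned by a vector $(\delta;u)$, where $\|u\|=1$, $\delta=o(1)$, and $u$ is close to its original value. Define $v$ and positivity using this $u$. Since $(0;v)$ is orthogonal to the kernel,
$$
v^\top\bar x=(0;v)^\top\hat x\ge0.01/\sqrt2-o(1).
$$
Also, with $\kappa$ at its original value,
$$
u^\top\bar z=(\delta;u)^\top(c-r_d)-\delta z_0\ge\kappa-\|r_d\|-o(1).
$$
So these points are positive.

The same estimates apply to the linearized pairs after the first step. Their residuals are no larger than the current ones, and $z_0+\beta\Delta z_0=z_0^+$ is bounded. The first iterate has $\varphi=\pi/4+o(1)$, so it is on the wrong side. Lemma 4.1 and (7) keep the later iterates there. Finally, if the gap were at most $0.3$, then (12) would make it at least $0.34-o(1)$. ∎

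### A.2 Proof of Theorem 4.2

Multiply $(b,x)$ by $t>0$ and $(c,y,z)$ by $t'>0$. This maps runs to runs, with $(\gamma_p,\gamma_d)$ replaced by $(t'\gamma_p,t\gamma_d)$ and the tolerances scaled accordingly. We may therefore choose $\gamma_p$ and $\gamma_d$ freely.

Let $u=(1;0)$, $v=(0;1)$, $\varphi=\pi/8$ and $a=(1-\gamma_c)/2$. Consider the chord problem
$$
A=\begin{pmatrix}1&0&0\\0&0&1\end{pmatrix},\qquad b=(1;\,a\sin\varphi),\qquad c=(0;\,a\cos\varphi;\,0).
$$
For $d\le0$ near zero, start from
$$
x=(1;aq),\qquad z=(1;dq),\qquad y=(-1;-d\sin\varphi).
$$
Then $r_p=0$ and $r_d=(0;(a-d)\cos\varphi;0)$, and the gap is $g_0=2(1+ad)\le2$. Choose
$$
\gamma_p=\frac4{a\sin\varphi},\qquad\gamma_d=\frac{g_0}{(a-d)\cos\varphi}.
$$
The starting point is in $\mathcal N$. Its centrality and primal inequalities are strict, uniformly for $d$ near zero.

At $d=0$, system (3) can be solved by successive elimination. The first primal equation gives $\Delta x_0=0$, and the middle dual equation gives $\Delta d=a$. The complementarity equations determine $\Delta z_0$ and give $\Delta a=-a(\sigma_1+1-a^2)$. The second primal equation gives
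$$
\Delta\varphi=(\sigma_1+1-a^2)\tan\varphi\in(0,\,0.83),
$$
and the remaining equations determine $\Delta y$. So the system is nonsingular, and its solution is continuous in $d$ near zero. Since $\pi/8+0.83<\pi/2$, every first step leaves the angle in $(0,\pi/2)$.

After a step of common length $\alpha$, the gap is $(1-\alpha+\sigma_1\alpha)g_0+O(\alpha^2)$, and
$$
\gamma_d\|r_d\|\le(1-\alpha)g_0+O(\alpha^2).
$$
The constants are uniform in $d$. Because $0<\sigma_1<\sigma_2$, the first step has $\hat\alpha\ge\alpha_0$ for some $\alpha_0>0$ independent of $d$ and of the tolerances.

Now fix $d<0$ so close to zero that
$$
\zeta=a\cos\varphi-\big(1-\alpha_0(1-\sigma_3)\big)(a-d)\cos\varphi>0 .
$$
Every iterate after the start has gap at most $(1-\alpha_0(1-\sigma_3))g_0$. For small tolerances, every point of $\mathcal N$ with such a gap satisfies
$$
\|r_p\|\le\tfrac12a\sin\varphi,\qquad\|r_d\|\le a\cos\varphi-\zeta .
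$$
Any pair with these residual bounds is positive, and has $x_0\ge\frac12$ and $u^\top\bar z\ge\zeta$.

The first iterate is therefore on the wrong side. As in the proof of Theorem 4.1, Lemma 4.1 and (7) keep all later iterates there. By (12) the gap never falls below $\zeta$. ∎

## References

[1] F. Alizadeh and D. Goldfarb. Second-order cone programming. *Math. Program.*, 95:3–51, 2003.

[2] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton. Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. *SIAM J. Optim.*, 8:746–768, 1998.

[3] M. Baes. Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras. *Linear Algebra Appl.*, 422:664–700, 2007.

[4] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[5] P. Gopalan, P. G. Kolaitis, E. Maneva, and C. H. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM J. Comput.*, 38:2330–2355, 2009.

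[6] M. S. Gowda. Commutation principles for optimization problems on spectral sets in Euclidean Jordan algebras. arXiv:2009.04874, 2020.

[7] R. A. Hearn and E. D. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theoret. Comput. Sci.*, 343:72–96, 2005.

[8] M. Kojima, N. Megiddo, and S. Mizuno. A primal-dual infeasible-interior-point algorithm for linear programming. *Math. Program.*, 61:263–280, 1993.

[9] E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512, 2022.

[10] N. Megiddo. Pathways to the optimal set in linear programming. In *Progress in Mathematical Programming*, pages 131–158. Springer, 1989.

[11] R. D. C. Monteiro and J.-S. Pang. On two interior-point mappings for nonlinear semidefinite complementarity problems. *Math. Oper. Res.*, 23:39–60, 1998.

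[12] F. Permenter. A geodesic interior-point method for linear optimization over symmetric cones. arXiv:2008.08047, 2020.

[13] J. H. Reif. Complexity of the mover's problem and generalizations. In *Proc. 20th IEEE Symposium on Foundations of Computer Science*, pages 421–427, 1979.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[15] A. Wächter and L. T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Math. Program.*, 88:565–574, 2000.

[16] Y. Xia and F. Alizadeh. The Q method for second-order cone programming. Manuscript, July 25, 2005.

[17] Y. Xia and F. Alizadeh. The Q method for symmetric cone programming. AdvOl-Report 2004/18, McMaster University, 2004.
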